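\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{informal}{Informal statement}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi }
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Tr}{Tr}

\title{Bounded Overlap in the Graph Alignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

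\begin{document}
\maketitle

\begin{abstract}
Consider two correlated \ER graphs with mean degree $\lambda$ and correlation $s$. Ganassali, Lelarge and Massouli\'e proved that for $\lambda s\le1$ any estimator of the hidden vertex correspondence is correct on only $o(n)$ vertices. We improve $o(n)$ to $O(1)$ when $s$ is below Otter's constant $\alpha\approx0.338$. This range is sharp: for $s>\alpha$, polynomially many vertices can be matched. For $\lambda s<1$ and $s\le\alpha$, the optimal expected number of correct matches on tree components of the intersection graph converges to the generating function of unlabeled rooted trees, which is less than $3$. For $s<\alpha$ the overlap stays bounded beyond the birth of the giant component, until $\lambda s=1+\Theta(1/\log n)$, where it rises to order $n/\log^2n$. The proofs write the expected overlap as a trace and bound it by counting dimensions.
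\end{abstract}

\section{Introduction}
In graph alignment one observes two noisy copies of a graph and looks for the correspondence between their vertices. When the graphs are too sparse or too weakly correlated, the fraction of vertices that can be matched is known to vanish. A vanishing fraction may still be a large number. In network privacy, for instance, it matters whether an attacker's guess is right for three users or for $n^{0.9}$ of them. This paper determines when the number is bounded.

\paragraph{Correlated \ER model}
Let $q=\lambda/n$ and $s\in(0,1]$. We draw two graphs $G,G'$ on $[n]$, treating pairs of vertices independently. A pair is an edge of both graphs with probability $qs$, of $G$ only with probability $q(1-s)$, and of $G'$ only with probability $q(1-s)$. The intersection graph $G\land G'$ thus has law $G(n,\mu/n)$, where
\[
\mu:=\lambda s .
\]
We observe $G$ and $H:=\pi^*(G')$, where $\pi^*$ is an independent uniform permutation of $[n]$.

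\paragraph{Overlap in the sparse regime}
An estimator is a possibly randomized permutation $\hat\pi=\hat\pi(G,H)$. Put
\[
\ov(\hat\pi,\pi^*):=\#\{x:\hat\pi(x)=\pi^*(x)\},\qquad V_n:=\max_{\hat\pi}\dE[\ov(\hat\pi,\pi^*)].
\]
A blind guess has expected overlap $1$. We define $V_n^{\rm tree}$ like $V_n$, counting only the vertices that lie in tree components of $G\land G'$.

\paragraph{Known results for constant mean degree and correlation}
Ganassali, Lelarge and Massouli\'e \cite{GLM21} proved that every estimator has overlap at most $c(\mu)n+o(n)$ with high probability (w.h.p.), where $c(\mu)$ is the fraction of vertices in the giant component of $G(n,\mu/n)$. In particular $V_n=o(n)$ for $\mu\le1$. Ding and Du \cite{DD23} showed that $V_n$ is linear for fixed $\mu>1$, and Du \cite{Du25} placed it between the sizes of the $2$-core and of the giant component, up to $o(n)$. Impossibility has since been extended to several graphs \cite{VM25,AH26} and to inhomogeneous graphs \cite{Va26}. To our knowledge, $o(n)$ has remained the best bound for $\mu\le 1$.

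\paragraph{Main results}
Let
\[
\Phi(s):=\sum_{T}s^{e(T)}=1+s+2s^2+4s^3+9s^4+\cdots,
\]
where $T$ ranges over unlabeled rooted trees and $e(T)$ is the number of edges. The radius of convergence of $\Phi$ is Otter's constant $\alpha=0.3383\ldots$, and $\Phi(\alpha)=1/\alpha<2.96$ \cite{Ot48}.

\begin{theorem}\label{thm:main}
Fix $\lambda>0$ and $s\in(0,1]$ with $\mu=\lambda s\le1$.
\begin{itemize}
\item[$(i)$] If $s\le\alpha$ and $(\lambda,s)\ne(1/\alpha,\alpha)$, then $V_n=O(1)$.
\item[$(ii)$] If $s\le\alpha$ and $\mu<1$, then $V_n^{\rm tree}\to\Phi(s)$, and
\[
\Phi(s)-o(1)\le V_n\le\Phi(s)+\frac{\mu^3}{2(1-\mu)^2}+o(1).
\]
\item[$(iii)$] If $s>\alpha$, then for some $\gamma>0$ a polynomial-time estimator has overlap at least $n^\gamma$ w.h.p.
\item[$(iv)$] If $\alpha\le s<\sqrt\alpha$, then $V_n\le n^{1-\log s/\log\alpha+o(1)}$. For every $s$, $V_n=O(n/\sqrt{\log n})$, and $V_n=O(n^{1-\gamma'})$ for some $\gamma'>0$ when $\mu<1$.
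\end{itemize}
\end{theorem}

This strengthens the bound of \cite{GLM21} throughout its impossibility region. Together with \cite{DD23}, it shows that for fixed $\lambda$ and $s$,
\[
V_n=n^{o(1)}\quad\Longleftrightarrow\quad s\le\min(\alpha,1/\lambda).
\]
In this region $V_n$ is bounded, except perhaps at the single point $(1/\alpha,\alpha)$, where we only prove $n^{o(1)}$.

The giant component of $G\land G'$ appears in a window of width $n^{-1/3}$ around $\mu=1$. Our second result shows that alignment starts much later.

\begin{theorem}\label{thm:window}
Fix $s\in(0,\alpha)$ and let $\lambda s=1+\eps$ with $\eps=\eps_n\to0$. There are $c_1,c_2,c_3>0$, depending only on $s$, such that:
\begin{itemize}
\item[$(i)$] if $\eps\le c_1/\log n$, then $V_n=O(1)$;
\item[$(ii)$] if $\eps\ge c_2/\log n$, then some estimator has overlap at least $\eps^2n/20$ w.h.p., and every estimator has overlap at most $c_3\eps^2n$ w.h.p.
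\end{itemize}
\end{theorem}

At the upper end of case $(i)$ the giant component already has order $n/\log n$ vertices. We do not determine the critical constant between $c_1$ and $c_2$, nor the exponent of $V_n$ for $s>\alpha$.

\begin{remark}
The overlap used in \cite{GLM21} averages ours over all relabelings of $G$. Each term of the average has the law of $\ov(\hat\pi,\pi^*)$, so $V_n$ is the same, and lower bounds that hold w.h.p.\ carry over up to a factor $1-o(1)$. The upper bound in Theorem~\ref{thm:window}$(ii)$ comes from an exponential moment and carries over by Jensen's inequality.
\end{remark}

\paragraph{Further related work}
Otter's constant is familiar in this area through a different threshold, $s=\sqrt\alpha$.
\begin{itemize}
\item Mao, Wu, Xu and Yu \cite{MWXY24,MWXY23} detect correlation and match graphs above $\sqrt\alpha$ by counting signed trees. Ding, Du and Li \cite{DDL} prove low-degree hardness below it. We use the same Fourier basis, but our bounds apply to all estimators.
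\item Feng \cite{Fe25} proves that the threshold for strong detection is $\min(\sqrt\alpha,1/\lambda)$. That proof restricts to acyclic intersection graphs and bounds a second moment by a sum of $s^{2e(F)}$ over unlabeled forests $F$. Theorem~\ref{thm:count} below is a counterpart for the overlap, obtained by another method.
\item Ganassali, Massouli\'e and Semerjian \cite{GMS24} diagonalize the likelihood ratio of two correlated Galton--Watson trees. Its squared Hilbert--Schmidt norm tends to $\Phi(s^2)$, which explains $\sqrt\alpha$. We use their theorem to compute its trace, which tends to $\Phi(s)$.
\end{itemize}
A bounded number of correct matches is a classical feature of the broken sample problem for independent pairs of real observations \cite{DFG71,GR89}. Counting the dimension of polynomials restricted to a family of sets is a standard device in extremal set theory, see e.g.\ \cite{FP83}. The estimator in Theorem~\ref{thm:window}$(ii)$ searches for a dense common subgraph, as in \cite{DD23,Du25,Va26}. Its analysis adapts the decomposition into edge orbits used there and in \cite{CK17,WXY22}.

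\section{A counting bound and global intuition}
\subsection{Some definitions}
\paragraph{Graphs}
A graph $S$ has $v(S)$ vertices, $e(S)$ edges and \emph{excess} $\exc(S):=e(S)-v(S)$. Its \emph{cycle rank} is its excess plus its number of components. Passing to a subgraph cannot increase the cycle rank. Hence, if $S$ is connected with $\exc(S)\ge0$, no subgraph of $S$ has larger excess. The \emph{$2$-core} is the largest subgraph of minimum degree at least $2$. A family of graphs on $[n]$ is \emph{decreasing} if it is closed under relabeling and under deleting edges.

\paragraph{The latent graph}
Assume $q<s$, which holds for large $n$, and set
\[
a:=\frac{q(s-q)}{1-2q+qs},\qquad b:=\frac{q(1-s)}{1-q}.
\]
Then $(1-a)(1-b)=1-q$ and $(1-a)(1-b)^2=1-q(2-s)$. We may therefore write
\[
G=I\cup B,\qquad G'=I\cup R,
\]
where $I,B,R$ are independent \ER graphs with edge probabilities $a,b,b$. Note that $I\subseteq G\land G'$. The squared correlation between the indicators of a given edge in $I$ and in $G$ is
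\begin{equation}\label{eq:rho}
\rho:=\frac{a(1-q)}{q(1-a)}=\frac{s-q}{1-q}\le s .
\end{equation}
With $J:=\pi^*(I)$ we have $H=J\cup\pi^*(R)$, and $\pi^*(R)$ is independent of $(I,B,\pi^*)$.

\subsection{General intuition on the upper bounds}
An estimator can only exploit features of a vertex that do not depend on the labels, such as the number of copies of a rooted graph $S$ at that vertex.

\begin{informal}
Each unlabeled rooted graph $S$ is worth at most $s^{e(S)}$ correct matches. It is worth nothing if it cannot occur inside $I$.
\end{informal}

The formal version is non-asymptotic.

\begin{theorem}\label{thm:count}
Let $\cF$ be a decreasing family, and let $N_d$ be the number of isomorphism classes of pairs $(S,x)$ with $S\in\cF$, $e(S)=d$ and $x\in[n]$. For every estimator,
\[
\dE\left[\ov(\hat\pi,\pi^*)\one_{I\in\cF}\right]\le\sum_{d\ge0}s^d\min\left(N_d,\sqrt{nN_d}\right).
\]
\end{theorem}

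We apply it to a family that is barely richer than the forests. For $\delta\in(0,1)$, let $\cF_\delta$ consist of the graphs on $[n]$ in which every subgraph $S$ satisfies $\exc(S)\le1+\delta e(S)/\log n$.

\begin{lemma}\label{lem:family}
For $\cF_\delta$ we have $N_d\le C_\delta(\ee^{3\delta}/\alpha)^d$, with $C_\delta$ independent of $n$ and $d$. If $\mu\le1+\delta/(4\log n)$, then $\dP(I\notin\cF_\delta)=o(1/n)$.
\end{lemma}

Theorem~\ref{thm:count} is proved in Section~\ref{sec:basis} and Lemma~\ref{lem:family} in Appendix~\ref{app:family}. We first draw their consequences.

\begin{proof}[Proof of Theorem~\ref{thm:main}$(i)$, $(iv)$ and Theorem~\ref{thm:window}$(i)$]
Let $\beta=\ee^{3\delta}/\alpha$. Whenever $\mu\le1+\delta/(4\log n)$,
\begin{equation}\label{eq:sum}
V_n\le o(1)+\sum_{d\ge0}s^d\min\left(N_d,\sqrt{nN_d}\right),\qquad N_d\le C_\delta\beta^d .
\end{equation}
If $s<\alpha$, choose $\delta$ with $s\beta<1$. The sum is then bounded. This proves Theorem~\ref{thm:window}$(i)$ with $c_1=\delta/4$, and Theorem~\ref{thm:main}$(i)$ for $s<\alpha$. The case $s=\alpha$, $\mu<1$ is part of Theorem~\ref{thm:main}$(ii)$, whose upper bound is proved in Appendix~\ref{app:constant}.

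If $\alpha\le s<\sqrt\alpha$ and $\delta$ is small, then $s\sqrt\beta<1<s\beta$. Splitting \eqref{eq:sum} at $d=\log n/\log\beta$ gives $V_n=O(n^{1+\log s/\log\beta})$. Letting $\delta\to0$ yields the first bound in $(iv)$.

The other two bounds use the symmetry between isomorphic tree components, as in \cite{GLM21}. Given $(I,J,G,H)$, the permutation $\pi^*$ is a uniform isomorphism from $I$ to $J$. So $x$ is matched correctly with conditional probability at most the inverse size of its orbit under the automorphisms of $I$. Hence $V_n$ is at most the expected number of orbits. Let $k=\lfloor(\log n)/3\rfloor$. Tree components with at most $k$ vertices give at most $4^k\le\sqrt n$ orbits. Other components with at most $k$ vertices contain $O(k^2)$ vertices on average. Finally, the size of the component of $x$ is dominated by that of a Poisson$(\mu)$ Galton--Watson tree. It exceeds $k$ with probability $O(k^{-1/2})$, and with probability $\ee^{-\Omega(k)}$ if $\mu<1$.
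\end{proof}

\begin{remark}
The bound \eqref{eq:sum} is uniform in $\lambda$, and $N_0=1$. So if $\lambda s\le1$ and $q<s\to0$, then $V_n\to1$: asymptotically no estimator beats a blind guess.
\end{remark}

\subsection{Subgraphs of a near-critical random graph}
We need one classical result and one first moment bound, the latter proved in Appendix~\ref{app:cores}.

\begin{lemma}[\cite{PW05,DKLP11}, {\cite[Chapter 5]{JLR00}}]\label{lem:giant}
Let $\eps\to0$ with $\eps^3n\to\infty$. W.h.p., the $2$-core of $G(n,(1+\eps)/n)$ has $(2+o(1))\eps^2n$ edges, the largest component has excess $(2/3+o(1))\eps^3n$, and all other components are trees or unicyclic. The unicyclic ones have $O_{\dP}(\eps^{-2})$ vertices in total.
\end{lemma}

\begin{lemma}\label{lem:cores}
The expected number of subgraphs of $G(n,\mu/n)$ with minimum degree at least $2$, $d$ edges and excess $m\ge0$ is at most $\mu^d(2d^3/n)^m/(2m)!$. For $m\ge1$ this is at most $\mu^d\left(4d^3/(nm^2)\right)^m$.
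\end{lemma}

\section{Building an orthogonal basis degree by degree}\label{sec:basis}
\subsection{Mathematical formalization}
We work in a slightly larger setting, needed in Section~\ref{sec:window}. Fix a set $D\subseteq[n]$ of \emph{seeds}, and let $\Gamma$ be the group of permutations fixing each seed. In the \emph{seeded model}, $\pi^*$ is uniform on $\Gamma$, the estimator takes values in $\Gamma$, and $I,B,R$ only use pairs not contained in $D$. Let $\cF$ be a $\Gamma$-invariant family of such graphs, closed under deleting edges. Let $X$ be the set of ordered $k$-tuples of distinct vertices outside $D$. Theorem~\ref{thm:count} concerns $D=\emptyset$ and $k=1$. By conditioning on its randomness, we may assume that $\hat\pi$ is deterministic.

Let $\cL$ be the space of $\Gamma$-invariant real functions $\phi(I,x)$, $x\in X$, that vanish when $I\notin\cF$. Inner products are expectations, with $x$ uniform on $X$ and independent of the graphs. Write
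\[
\bar\phi(G,x):=\dE[\phi(I,x)\mid G,x].
\]
Let $\dQ$ be the law under which $(I,G)$ and $(J,H)$ keep their distributions but are independent. The estimator defines a bilinear form on $\cL$:
\[
\Lambda(\phi,\psi):=\dE_\dQ\left[\phi(I,x)\,\psi(J,\hat\pi x)\right]=\dE_\dQ\left[\bar\phi(G,x)\,\bar\psi(H,\hat\pi x)\right].
\]
Since $\hat\pi$ is a bijection of $X$, the point $\hat\pi x$ is uniform given $(G,H)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
|\Lambda(\phi,\phi)|\le\|\bar\phi\|^2 .
\end{equation}
For a subspace $\cW\subseteq\cL$, let $\Tr_\cW\Lambda:=\sum_j\Lambda(\phi_j,\phi_j)$, where $(\phi_j)$ is an orthonormal basis of $\cW$. This does not depend on the basis.

\begin{lemma}\label{lem:trace}
$\dE\left[\#\{x\in X:\hat\pi x=\pi^*x\}\,\one_{I\in\cF}\right]=\Tr_\cL\Lambda$.
\end{lemma}
\begin{proof}
Let $O$ range over the $\Gamma$-orbits in $\cF\times X$, and put $p_O=\dP((I,x)\in O)$. The functions $\one_O/\sqrt{p_O}$ form an orthonormal basis of $\cL$. Given $(I,x)\in O$, the pairs $(I,x)$ and $(J,\pi^*x)$ are independent and uniform on $O$, and $G,H$ are obtained from $I,J$ by adding independent noise. So, with $x'$ an independent uniform point of $X$,
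\[
\dP\big(\hat\pi x=\pi^*x,\ (I,x)\in O\big)=\frac{\dQ\big(\hat\pi x=x',\ (I,x)\in O,\ (J,x')\in O\big)}{p_O}=\frac{\Lambda(\one_O,\one_O)}{|X|\,p_O}.
\]
Multiply by $|X|$ and sum over $O$.
\end{proof}

\subsection{Ensuring that the noise contracts the basis}
We now compute the same trace in a better basis. Let $N_d$ be the number of $\Gamma$-orbits in $\cF\times X$ whose graph has $d$ edges.

\begin{lemma}\label{lem:degree}
There is an orthogonal decomposition $\cL=\bigoplus_{d\ge0}\cW_d$ with $\dim\cW_d=N_d$, such that $\|\bar\phi\|^2\le s^d\|\phi\|^2$ for all $\phi\in\cW_d$.
\end{lemma}
\begin{proof}
For any $\Gamma$-orbit $O$ of pairs $(S,z)$, where $z\in X$ and $S$ need not belong to $\cF$, write $e(O)=e(S)$ and
\[
M_O(I,x):=\one_{I\in\cF}\,\#\{S\subseteq I:(S,x)\in O\}.
\]
Then $M_O\in\cL$. Because $\cF$ is closed under deleting edges, $M_O=0$ unless $O\subseteq\cF\times X$. For such $O$ we have $M_O(I,x)=\one_O(I,x)$ whenever $e(I)\le e(O)$. By triangularity, the nonzero $M_O$ form a basis of $\cL$. Let
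\begin{equation}\label{eq:Pd}
\cP_d:=\mathrm{span}\{M_O:e(O)\le d\},
\end{equation}
and let $\cW_d$ be the orthogonal complement of $\cP_{d-1}$ in $\cP_d$. Its dimension is $N_d$.

Take $\phi\in\cW_d$ and an arbitrary orbit $O$ with $e(O)<d$. By invariance, $\dE[\phi(I,z)\one_{S\subseteq I}]$ has the same value for all $(S,z)\in O$. These values add up to $|X|\langle\phi,M_O\rangle=0$, so they all vanish. Thus, for each $z$, the function $\phi(\cdot,z)$ is orthogonal to \emph{every} polynomial of degree less than $d$ in the edge indicators of $I$.

Let $\xi_f$ and $\chi_f$ be the centered, unit-variance indicators of the pair $f$ in $I$ and in $G$. The Fourier expansion of $\phi(\cdot,z)$ only involves products $\prod_{f\in S}\xi_f$ with $e(S)\ge d$. By \eqref{eq:rho},
\[
\dE\Big[\prod_{f\in S}\xi_f\,\Big|\,G\Big]=\rho^{e(S)/2}\prod_{f\in S}\chi_f .
\]
Parseval's identity gives $\|\bar\phi\|^2\le\rho^d\|\phi\|^2\le s^d\|\phi\|^2$.
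\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}
\begin{proof}
By \eqref{eq:CS} and Lemma~\ref{lem:degree}, $|\Tr_{\cW_d}\Lambda|\le s^dN_d$. With Lemma~\ref{lem:trace} this gives, for any $D$ and $k$,
\begin{equation}\label{eq:general}
\dE\left[\#\{x\in X:\hat\pi x=\pi^*x\}\,\one_{I\in\cF}\right]\le\sum_{d\ge0}s^dN_d .
\end{equation}
Now take $X=[n]$. Let $(\phi_j)$ be an orthonormal basis of $\cW_d$ and $K(x,x')=\sum_j\bar\phi_j(G,x)\bar\phi_j(H,x')$. Then
\[
(\Tr_{\cW_d}\Lambda)^2\le\dE_\dQ\left[K(x,\hat\pi x)^2\right]\le\sum_{x'\in[n]}\dE_\dQ\left[K(x,x')^2\right]=n\sum_{j,l}\langle\bar\phi_j,\bar\phi_l\rangle^2 .
\]
The Gram matrix of the $\bar\phi_j$ has $N_d$ eigenvalues, all in $[0,s^d]$. Hence also $|\Tr_{\cW_d}\Lambda|\le s^d\sqrt{nN_d}$. Summing the better of the two bounds over $d$ ends the proof.
\end{proof}

\section{Matching by signatures, proof of the lower bounds in Theorem \ref{thm:main}}\label{sec:signatures}
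The joint local limit of $G$ and $G'$ at a vertex is the following pair of trees $(t,t')$. Draw a Poisson$(\mu)$ Galton--Watson tree $\tau$. To get $t$, attach to each vertex of $\tau$ a Poisson$(\lambda(1-s))$ number of independent Poisson$(\lambda)$ Galton--Watson trees. Get $t'$ from $\tau$ in the same way, independently. Let $\cX_h$ be the set of unlabeled rooted trees of depth at most $h$. Let $\GW_h$ and $P_h$ be the laws of $t$ and of $(t,t')$, cut at depth $h$.

By \cite[Theorem 4]{GMS24}, there is an orthonormal family $(f_T)_{T\in\cX_h}$ in $L^2(\GW_h)$ such that
\[
\frac{P_h(t,t')}{\GW_h(t)\GW_h(t')}=\sum_{T\in\cX_h}s^{e(T)}f_T(t)f_T(t').
\]
Setting $t'=t$ and averaging under $\GW_h$ gives
\begin{equation}\label{eq:treetrace}
\sum_{t\in\cX_h}\frac{P_h(t,t)}{\GW_h(t)}=\sum_{T\in\cX_h}s^{e(T)}\ \uparrow\ \Phi(s)\qquad(h\to\infty).
\end{equation}

\subsection{Short signatures}
Suppose that a rule gives each vertex at most one signature. Let $A_w$ and $A'_w$ be the sets of vertices with signature $w$ in $G$ and in $H$, and let $C_w=\{x\in A_w:\pi^*(x)\in A'_w\}$. Independently for each $w$, choose a uniform injection from the smaller of $A_w,A'_w$ into the larger. Then complete arbitrarily to a permutation. Let $Z$ be the number of correct pairs produced by the injections. Given $(G,H,\pi^*)$, its mean is
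\begin{equation}\label{eq:Z}
\sum_{w:\,C_w\ne\emptyset}\frac{|C_w|}{\max(|A_w|,|A'_w|)} .
\end{equation}
Its conditional variance is at most this mean, because $j(j-1)/(N(N-1))\le(j/N)^2$ for $2\le j\le N$.

Fix a finite set $\cA\subseteq\cX_h$, and use as signature the depth-$h$ neighborhood when it belongs to $\cA$. By local convergence, \eqref{eq:Z} tends in probability to
\[
\Theta(\cA):=\sum_{t\in\cA}\frac{P_h(t,t)}{\GW_h(t)} .
\]
If $\mu<1$, the limit is unchanged when we remove from $C_w$ the $O_\dP(1)$ vertices outside tree components of $G\land G'$. Fatou's lemma and \eqref{eq:treetrace} give $\liminf V_n^{\rm tree}\ge\Phi(s)$. This is the lower bound in Theorem~\ref{thm:main}$(ii)$.

\subsection{Long signatures}
For $s>\alpha$ the quantity $\Theta(\cA)$ can be made arbitrarily large. We raise it to a power of order $\log n$ by stringing signatures along a path.

\begin{proof}[Proof of Theorem~\ref{thm:main}$(iii)$]
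As $\Phi(s)=\infty$, we can fix $h$ and $\cA$ with $\mu^3\ee^{-4\lambda}\Theta(\cA)\ge2$. Say that $x_0$ has signature $w=(t_1,\dots,t_k)\in\cA^k$ if there are further distinct vertices $x_1,\dots,x_{k+1}$, $z_1,\dots,z_k$, $y_1,\dots,y_k$ such that:
\begin{itemize}
\item $x_0$ and $x_{k+1}$ have degree one;
\item for $1\le j\le k$, the neighbors of $x_j$ are exactly $x_{j-1},x_{j+1},z_j$, and those of $z_j$ are exactly $x_j,y_j$;
\item the depth-$h$ neighborhoods of the $y_j$, each taken after deleting $z_j$, are disjoint trees isomorphic to the $t_j$.
\end{itemize}
Since $z_j$ has degree $2$ and $x_{j+1}$ does not, the signature is unique. It is found by reading $O(k)$ adjacency lists.

In the tree model, let $p_w$ be the probability that the root has signature $w$ in $t$, and $p'_w$ the probability that it does in both $t$ and $t'$. Then
\[
p_w=\lambda\ee^{-2\lambda}(\lambda^3\ee^{-2\lambda})^k\prod_j\GW_h(t_j)\le\prod_j\GW_h(t_j),\qquad
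p'_w\ge\mu\ee^{-4\lambda}(\mu^3\ee^{-4\lambda})^k\prod_jP_h(t_j,t_j).
\]
The second bound follows by requiring all edges at the $x_j$ and $z_j$ to belong to $\tau$. Hence $\sum_wp'_w/p_w\ge\mu\ee^{-4\lambda}2^k$.

Take $k=\lfloor\eta\log n\rfloor$, with $\eta>0$ so small that $|\cA|^k\le n^{0.1}$ and $p_w\ge p'_w\ge n^{-0.1}$ for all $w$ and large $n$. Reading the signatures of one or two given vertices in $G$ and $G'$ exposes $O(\log n)$ adjacency lists. The usual coupling of this exploration with independent copies of $(t,t')$ fails with probability $O(\log^2n/n)$, which accounts for collisions and for the Poisson approximation. So $|A_w|$, $|A'_w|$ and $|C_w|$ have means $np_w$, $np_w$ and $np'_w$ up to $O(\log^2n)$, and variances $O(n\log^2n)$. By Chebyshev's inequality and a union bound, w.h.p.\ they are all within a factor $1\pm1/3$ of these values. Then \eqref{eq:Z} is at least $\mu\ee^{-4\lambda}2^{k-1}$. A last use of Chebyshev's inequality gives $Z\ge n^\gamma$ w.h.p., for any $\gamma<\eta\log2$.
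\end{proof}

\section{Beyond the window, proof of Theorem \ref{thm:window}$(ii)$}\label{sec:window}
\subsection{Upper bound}
Let $y=\sqrt{\alpha/s}>1$. Consider first the seeded model. Let $\cF^D$ be the family of forests in which each tree contains at most one seed, and let $\ov_D$ be the number of correct matches outside $D$.

For $k$-tuples, the count on the left of \eqref{eq:general} is the falling factorial $(\ov_D)_k$. A graph with $d$ edges has at most $2d$ non-isolated vertices, and its isolated non-seeds are interchangeable. So each $\Gamma$-orbit of such graphs gives at most $\sum_j\binom kj(2d)_j$ orbits in $\cF^D\times X$. Multiply \eqref{eq:general} by $(y-1)^k/k!$ and sum over $k$:
\begin{equation}\label{eq:seeded}
\dE\left[y^{\ov_D}\one_{I\in\cF^D}\right]\le\ee^{y-1}\sum_{S\in\cF^D/\Gamma}(sy^2)^{e(S)}\le\ee^{y-1}\,\Phi(\alpha)^{|D|}\prod_T\frac1{1-\alpha^{e(T)}}=C\alpha^{-|D|}.
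\end{equation}
The product is over unlabeled trees with at least one edge. It converges because $\Phi(\alpha)<\infty$.

Return to the original model. Fix a possibly empty graph $S$ of minimum degree at least $2$, with vertex set $D$. If $S$ is the $2$-core of $I$, then $S\subseteq I$, and the edges of $I$ not contained in $D$ form a member of $\cF^D$. Condition on $\pi^*|_D$ and on the restrictions of $I,B,R$ to $D$. After relabeling $H$, what remains is the seeded model. We can modify $\hat\pi$ so that it fixes the seeds without decreasing $\ov_D$. Since $\ov\le|D|+\ov_D$ and $|D|\le e(S)$, \eqref{eq:seeded} gives
\[
\dE\left[y^{\ov(\hat\pi,\pi^*)}\one_{\{S\text{ is the $2$-core of }I\}}\right]\le C\,a^{e(S)}(y/\alpha)^{e(S)} .
\]
By Lemma~\ref{lem:cores}, the sum of $a^{e(S)}$ over such $S$ with $d\le n$ edges is at most $\mu^d\cosh\sqrt{2d^3/n}\le(\ee^2\mu)^d$. Let $E$ be the event that the $2$-core of $I$ has at most $3\eps^2n$ edges. We obtain $\dE[y^{\ov(\hat\pi,\pi^*)}\one_E]\le\exp(C'\eps^2n)$, with $C'$ depending only on $s$. The event $E$ holds w.h.p.\ by Lemma~\ref{lem:giant}, and Markov's inequality gives the upper bound.\qed

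\subsection{Lower bound}
Let $S$ be a connected graph with vertices in $[n]$ and excess $m\ge1$, and let $\sigma$ be an injection from its vertex set into $[n]$. Call $(S,\sigma)$ \emph{misleading} if every subgraph of $S$ whose vertices are all fixed by $\sigma$ has excess at most $m/2$.

\begin{lemma}\label{lem:misleading}
Suppose $\lambda\le\lambda_0$. The expected number of misleading pairs with $e(S)=d$, $\exc(S)=m$, $S\subseteq G$ and $\sigma(S)\subseteq G'$ is at most $K^dn^{-m/4}$, where $K>1$ depends only on $\lambda_0$.
\end{lemma}

The proof is in Appendix~\ref{app:misleading}. We use it with $\lambda_0=2/s$.

The estimator searches for a connected $S\subseteq G$ with $e(S)\le3\eps^2n$ and $\exc(S)\ge\eps^3n/2$, and for an injection $f$ with $f(S)\subseteq H$. It returns any permutation extending $f$. The search succeeds w.h.p., since by Lemma~\ref{lem:giant} the $2$-core of the largest component of $G\land G'$ qualifies.

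Put $\sigma=(\pi^*)^{-1}\circ f$ and $c_2=48\log K$. The probability that $(S,\sigma)$ is misleading is at most
\[
n^2K^{3\eps^2n}n^{-\eps^3n/8}\le n^{2-\eps^3n/16}\to0 .
\]
So w.h.p.\ the correctly matched vertices carry a subgraph of $G\land G'$ with excess at least $m_0:=\lceil\eps^3n/4\rceil$. A minimal such subgraph has minimum degree at least $2$ and excess exactly $m_0$. If the overlap is below $\eps^2n/20$, this subgraph has at most $\eps^2n/10$ edges for large $n$. By Lemma~\ref{lem:cores}, the expected number of such subgraphs is at most
\[
n\,\ee^{\eps^3n/10}\,(0.064)^{m_0}\le n\,(0.064\,\ee^{0.4})^{m_0}\to0 .
\]
This completes the proof of Theorem~\ref{thm:window}.\qed

\appendix
\section{Proof of Theorem \ref{thm:main}$(ii)$}\label{app:constant}
\begin{proof}
The lower bound was proved in Section~\ref{sec:signatures}. Let $\mu<1$ and $s\le\alpha$, and let $\cF$ be the family of forests. By Harris' inequality, $\dP(I\in\cF)$ is bounded away from $0$. The numbers $N_d$ are at most the coefficients of the series $\Phi(z)\prod_T(1-z^{e(T)})^{-1}$, with $T$ as in \eqref{eq:seeded}, and this series converges at $z=\alpha$. So $\sum_ds^dN_d$ converges uniformly in $n$.

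\paragraph{Step 1: reduction to forests.}
Let $U$ be the set of vertices in non-tree components of $I$. Each of them is joined by a path of length $j\ge0$ to a cycle of length $k\ge3$, so
\[
\dE|U|\le\sum_{j\ge0}\sum_{k\ge3}\frac{\mu^{j+k}}2=\frac{\mu^3}{2(1-\mu)^2}.
\]
The tree components of $G\land G'$ avoid $U$. It therefore suffices to bound the expected number of correct matches outside $U$ by $\Phi(s)+o(1)$.

Condition on $U$, on the restrictions of $I$ and $\pi^*$ to $U$, on the edges of $B$ meeting $U$, and on the edges of $\pi^*(R)$ meeting $\pi^*(U)$. What remains is the model on $n-|U|$ vertices, with the same $a$ and $b$, conditioned on $I$ being a forest. We may assume that $\hat\pi$ maps $U$ to $\pi^*(U)$. By Theorem~\ref{thm:count}, the conditional expected overlap outside $U$ is uniformly bounded. Since $|U|$ is tight, it is enough to prove, for any sequence of estimators in the model on $n-O(1)$ vertices, that
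\begin{equation}\label{eq:goal}
\dE[\ov(\hat\pi,\pi^*)\one_{I\in\cF}]\le\Phi(s)\,\dP(I\in\cF)+o(1).
\end{equation}
We write $n$ again for the number of vertices, and only use $na\to\mu$, $nq\to\lambda$ and $\rho\le s$.

\paragraph{Step 2: reduction to local functions.}
Fix $h$. For each rooted tree $T$ with at most $h$ edges, consider the number of copies of $T$ rooted at a given vertex. As functions of the tree $\tau$ of Section~\ref{sec:signatures}, these $r$ counts have all moments, and they are linearly independent by triangularity. Let $g=(g_1,\dots,g_r)^\top$ consist of linear combinations of them that are orthonormal in $L^2(\tau)$. Let $\cL'$ be the space of $\phi\in\cL$ such that, for each forest $I$, $\phi(I,\cdot)$ lies in the span of the $g_i(I,\cdot)$.

We claim that $\cL'$ contains the space $\cP_h$ of \eqref{eq:Pd}. By inclusion--exclusion, on $\cF$ each $M_O$ with $e(O)\le h$ is a linear combination of homomorphism counts of rooted graphs with at most $h$ edges. Each such count is the count for the root component times a factor that does not depend on $x$. The former is a sum of injective counts of connected rooted graphs, and in a forest only trees contribute. This proves the claim.

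Hence the orthogonal complement of $\cL'$ lies in $\bigoplus_{d>h}\cW_d$. The form $\phi\mapsto\|\bar\phi\|^2$ is nonnegative, so \eqref{eq:CS} and Lemmas~\ref{lem:trace} and~\ref{lem:degree} give
\begin{equation}\label{eq:split}
\dE[\ov(\hat\pi,\pi^*)\one_{I\in\cF}]\le\Tr_{\cL'}\Lambda+\sum_{d>h}s^dN_d .
\end{equation}

For an isomorphism class $F$ of graphs, put $p_F=\dP(I\in F)$. As laws of $(I,G,J,H)$,
\begin{equation}\label{eq:density}
\frac{d\dP}{d\dQ}=\sum_F\frac{\one_{I\in F}\one_{J\in F}}{p_F}.
\end{equation}
The matrix $\Sigma=\frac1n\sum_xg(I,x)g(I,x)^\top$ depends only on the class of $I$. An orthonormal basis of $\cL'$ is given by the functions $p_F^{-1/2}\one_{I\in F}\,u^\top g(I,x)$. Here $F$ is a class of forests, and $u$ runs over an orthogonal eigenbasis of the range of $\Sigma$, scaled so that $u^\top\Sigma u=1$. Writing $\Sigma^+$ for the pseudo-inverse, \eqref{eq:density} yields
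\[
\Tr_{\cL'}\Lambda=\dE[Y\one_{I\in\cF}],\qquad Y:=\frac1n\sum_xg(I,x)^\top\Sigma^+g(J,\hat\pi x).
\]
By Cauchy--Schwarz, $|Y|\le r$. By the law of large numbers for subgraph counts, $\Sigma$ tends to the identity in probability. Thus
\[
Y=\sum_iY(g_i)+o_\dP(1),\qquad\text{where}\quad Y(f):=\frac1n\sum_xf(I,x)f(J,\hat\pi x).
\]

\paragraph{Step 3: decoupling.}
Fix $i$ and $M$. Let $f$ equal $g_i$ when the component of the root is a tree with at most $M$ vertices, and $0$ otherwise. By Cauchy--Schwarz,
\[
|Y(g_i)-Y(f)|\le2\|g_i-f\|_{L^2(\tau)}+o_\dP(1).
\]
This norm tends to $0$ as $M\to\infty$, since $\tau$ is almost surely finite.

Under $\dQ$ and given $(G,H)$, the graphs $I$ and $J$ are independent percolations of $G$ and $H$ with parameter $a/q$. Changing one edge changes $Y(f)$ by $O(1/n)$. For $\eta>0$, let $E$ be the event that $e(G)+e(H)\le2\lambda n$ and $Y(f)>\dE_\dQ[Y(f)\mid G,H]+\eta$. The bounded differences inequality gives $\dQ(E)\le\ee^{-cn}$ for some $c>0$. By \eqref{eq:density}, for every class $F$,
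\[
\dP(E,\ I\in F)\le\min\left(p_F,\ \dQ(E)/p_F\right)\le\ee^{-cn/2}.
\]
For any $\zeta>0$ there is $M'$ such that w.h.p.\ at most $\zeta n$ vertices of $I$ lie in components larger than $M'$. Forests with this property fall into at most $n^{O(1)}4^{\zeta n}$ classes. Taking $\zeta$ small gives $\dP(E,\ I\in\cF)\to0$.

Next,
\[
\dE_\dQ[Y(f)\mid G,H]=\frac1n\sum_x\bar f(G,x)\bar f(H,\hat\pi x)\le\frac1{2n}\sum_x\left(\bar f(G,x)^2+\bar f(H,x)^2\right).
\]
As $\bar f$ is bounded and local, the right side tends in $\dP$-probability to $\dE\big[\dE[f(\tau)\mid t]^2\big]$. Let $n\to\infty$, and then $\eta\to0$ and $M\to\infty$. Since $Y$ is bounded, we get
\[
\Tr_{\cL'}\Lambda\le\dP(I\in\cF)\sum_i\dE\big[\dE[g_i(\tau)\mid t]^2\big]+o(1).
\]

\paragraph{Step 4: the constant.}
The $g_i$ depend only on the first $h$ generations, so we may cut all trees at depth $h$. For fixed $t$, the number $\dE[g_i(\tau)\mid t]$ is the inner product in $L^2(\tau)$ of $g_i$ with $\dP(t\mid\tau)/\GW_h(t)$. Since $t$ and $t'$ are independent given $\tau$, the latter function has squared norm $P_h(t,t)/\GW_h(t)^2$. By Bessel's inequality and \eqref{eq:treetrace},
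\[
\sum_i\dE\big[\dE[g_i(\tau)\mid t]^2\big]\le\sum_{t\in\cX_h}\frac{P_h(t,t)}{\GW_h(t)}\le\Phi(s).
\]
Letting $h\to\infty$ in \eqref{eq:split} proves \eqref{eq:goal}.
\end{proof}

\section{Proofs of Lemmas}
\subsection{Proof of Lemma \ref{lem:cores}}\label{app:cores}
\begin{proof}
Let $v=d-m$. On $v$ given vertices there are at most $(2d-1)!!/\prod_id_i!$ graphs with degrees $d_1,\dots,d_v$. We have $(2d-1)!!\le2^dd!$, and $d_i!\ge2(d_i-2)!$ for $d_i\ge2$. Since $\sum_i(d_i-2)=2m$, the multinomial theorem bounds the number of graphs of minimum degree at least $2$ by $2^md!\,v^{2m}/(2m)!$. Multiply by $(n^v/v!)(\mu/n)^d$ and use $d!/v!\le d^m$. This gives the first bound. The second follows from $(2m)!\ge(2m/\ee)^{2m}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:family}}\label{app:family}
\begin{proof}
Consider a rooted connected subgraph, with $d$ edges, of a member of $\cF_\delta$. It consists of a rooted spanning tree on $v\le\min(d+1,n)$ vertices and at most $2+\delta d/\log n$ further edges. There are at most $\Phi(\alpha)\alpha^{-d}$ choices for the tree, and at most $v^{4+2\delta d/\log n}\le(d+1)^4\ee^{2\delta d}$ for the further edges. So, with $z=\alpha\ee^{-3\delta}$, the sum $L$ of $z^{e(S)}$ over the classes of these connected graphs is bounded uniformly in $n$. Decomposing into components gives $\sum_dN_dz^d\le L\exp(L/(1-z))$. This proves the first claim.

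For the second, let $\ell=(\log n)/\delta$ and $\eps=1/(4\ell)$. By monotonicity we may replace $I$ by $G(n,(1+\eps)/n)$. If a subgraph violates the condition defining $\cF_\delta$, so does its $2$-core. That core has some excess $m\ge2$ and at most $m\ell$ edges. By Lemma~\ref{lem:cores}, the expected number of such cores with a given $m$ is at most
\[
m\ell\,\ee^{m/4}(4\ell^3m/n)^m\le m\ell\,(6\ell^3m/n)^m .
\]
Let $m_*=n/(12\ell^3)$. The term $m=2$ is $O(\ell^7n^{-2})$. The terms $3\le m\le\sqrt n$ add up to $O(\ell^{10}n^{-3/2})$. The terms $\sqrt n<m\le m_*$ are each at most $m\ell2^{-m}$. The total is $o(1/n)$.

A subgraph of excess greater than $m_*$ forces the cycle rank of the whole graph above $m_*$. By Lemma~\ref{lem:giant}, the cycle rank is w.h.p.\ at most $\eps^3n=n/(64\ell^3)$. It changes by at most $1$ with each edge, and the variances of the edge indicators add up to $O(n)$. By the Bernstein form of the bounded differences inequality \cite{Mc98}, it lies within $n^{2/3}$ of its mean with probability $1-\ee^{-\Omega(n^{1/3})}$. So its mean is at most $n/(64\ell^3)+n^{2/3}$, and it exceeds $m_*$ with probability $o(1/n)$.
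\end{proof}

\subsection{Proof of Lemma \ref{lem:misleading}}\label{app:misleading}
\begin{proof}
Let $A$ be the vertex set of $S$, of size $v=d-m$. Let $u=|A\cap\sigma(A)|$, and let $k$ be the number of edges common to $S$ and $\sigma(S)$. These edges form a subgraph of $S$ on $u$ vertices, so $k\le u+m$. Let $\kappa$ be the number of cycles of the partial injection $\sigma$, fixed points included.

Under $\sigma$, the edges of $S$ split into $d-k$ maximal chains $f,\sigma(f),\sigma^2(f),\dots$ and some closed orbits. Call a closed orbit \emph{flipped} if a power of $\sigma$ exchanges the endpoints of one of its edges. A flipped orbit joins the antipodal points of one cycle of $\sigma$, so each cycle carries at most one. Let $j$ be the number of closed orbits that are not flipped.

\paragraph{Step 1: counting.}
Fix $(u,k,\kappa,j)$. There are at most $(\ee n/v)^v$ choices of $A$. To describe $\sigma$, choose the $u$ points sent into $A$, mark one point on each cycle, and give the images of all unmarked points. The images of the marked points are then forced. This leaves at most $4^vn^{v-u}v^{u-\kappa}$ choices.

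To describe $S$, give the first edges of the chains, their lengths, the flipped orbits, and one edge from each other closed orbit. As $\binom{v^2}{i}\le\ee^vv^i$, there are at most $2^{d+v}\ee^{2v}v^{d-k+j}$ choices.

Finally, $\dP(S\subseteq G,\ \sigma(S)\subseteq G')\le q^{2d-k}$. The expected number of pairs with these parameters is therefore at most
\begin{equation}\label{eq:pairs}
K_0^d\,n^{-m}(v/n)^{u+m-k}v^{j-\kappa}\le K_0^d\,n^{-m}v^{j-\kappa},
\end{equation}
where $K_0$ depends only on $\lambda_0$.

\paragraph{Step 2: a misleading pair has $j-\kappa\le3m/4$.}
Form the multigraph whose vertices are the $\kappa$ cycles of $\sigma$ and whose edges are the $j$ unflipped closed orbits. Weight each vertex and edge by the length of its cycle or orbit. The weight of an edge is the least common multiple of the weights of its endpoints. Let $Q$ be the union of the components that are not trees. Then $j-\kappa\le\exc(Q)$.

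The vertices and edges of weight $1$ in $Q$ form a subgraph $Q_1$ of $S$ whose vertices are fixed by $\sigma$. Choose a maximal spanning subgraph of $Q_1$ with at most one cycle per component. The number of edges it omits is the total excess of the non-tree components of $Q_1$. This is at most $m/2$, because the pair is misleading.

Extend this subgraph to a maximal spanning subgraph $Q'$ of $Q$ with at most one cycle per component. As $Q$ has no tree component, every component of $Q'$ is unicyclic. So we can pair the vertices of $Q$ bijectively with incident edges of $Q'$, and each such edge weighs at least as much as its vertex. There remain $\exc(Q)$ edges outside $Q'$, and all but at most $m/2$ of them have weight at least $2$.

The total edge weight of $Q$ minus its total vertex weight is the excess of a subgraph of $S$, hence at most $m$. Therefore $2\exc(Q)-m/2\le m$, which proves the claim.

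\paragraph{Step 3: conclusion.}
For misleading pairs, \eqref{eq:pairs} is at most $K_0^dn^{-m/4}$. Summing over the at most $(d+1)^4\le16^d$ values of $(u,k,\kappa,j)$ ends the proof.
\end{proof}

\end{document}
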